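# The Minimax Sample Size of Ranking and Selection with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ranking and selection with covariates (R&S-C) when the mean performance of each of $k$ alternatives is linear in $d$ covariates. Shen, Hong, and Zhang gave two-stage procedures whose average probability of correct selection (PCS) is at least $1-\alpha$. Suitably tuned, such procedures use on the order of $\sigma^2\delta^{-2}kd\log(k/\alpha)$ samples, where $\delta$ is the indifference-zone parameter and $\sigma^2$ bounds the variances. We prove that the minimax sample size for the same guarantee is, up to universal constants,
$$\sigma^2\delta^{-2}\,kd\,\big(\min\{d,\log k\}+\log(1/\alpha)\big).$$
It is therefore linear in $k$ in every fixed dimension. The upper bound allows unknown, heteroscedastic variances and unbounded coefficients, and the lower bound covers all sequential procedures. We also determine the minimax sample size for the expected opportunity cost and, when $d\ge5$, for the worst-case PCS. The latter grows as $k\log\log k$ in fixed dimension.

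## 1. Introduction

Ranking and selection (R&S) uses simulation to choose among finitely many alternatives. In personalized applications, such as assigning treatments to patients, the right choice depends on covariates of the individual. The simulation study must then deliver a policy that maps covariates to alternatives. Shen et al. (2021) gave this R&S-C problem a frequentist formulation. Their main theorems state that, under a linear model, two-stage procedures named TS and TS$^+$ achieve a prescribed average PCS.

They bound the expected sample sizes by $O(k^{1+2/\nu}\alpha^{-2/\nu})$, where $\nu$ is the number of degrees of freedom of the variance estimator. Letting $\nu$ grow improves this to $O(k\log(k/\alpha))$. Without covariates, the factor $\log k$ is known to be unnecessary: one discards a fixed fraction of the alternatives in each round and samples the survivors more heavily. With covariates, each alternative may be the best for some part of the population, so it may be impossible to discard any of them. In this paper we determine how much of the factor $\log k$ can still be saved.

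### 1.1. Main Contributions

First, we give a procedure with the same average-PCS guarantee as Procedure TS$^+$ whose expected sample size is linear in $k$ (Theorem 3). It resamples an alternative when the current policy assigns it a larger share of the population than its sampling effort justifies. The covariate distribution need not be known, because $k$ draws from it suffice for every $\alpha$ and $\delta$ (Theorem 4).

Second, we prove lower bounds for all sequential procedures. They determine the minimax sample size in $k,d,\alpha,\delta$ and $\sigma$ simultaneously, with no logarithmic gap (Theorem 1). The factor $\log k$ is necessary while $\log k\le d$, and it saturates at $d$ thereafter.

Third, we treat the worst-case PCS, the other criterion of Shen et al. (2021). For $d\ge5$ the saturation level becomes $d+\log\log k$, again with matching bounds (Theorem 2). The two criteria thus require different orders of growth in $k$. For $d\le4$, our bounds for the worst-case PCS leave a gap of order at most $\log\log k$.

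### 1.2. Related Literature

For conventional R&S, the optimal order $k\log(1/\alpha)$ is due to Even-Dar et al. (2006) and Mannor and Tsitsiklis (2004). Zhong and Hong (2022) obtain linear growth in $k$ with unknown variances. Our first procedure has antecedents in the repeated challenges of growing length of Assadi and Wang (2020), and in the analysis of greedy sampling through running minima by Li et al. (2025). All of these select a single alternative, as do the linear-bandit procedures of Maiti et al. (2026).

Much of the later work on R&S-C concerns asymptotically optimal budget allocation; see, e.g., Du et al. (2024). The closest fixed-precision work is Ding et al. (2026). They develop stopping rules for finite covariate sets with unknown variances, and their sample-size bounds under equal allocation improve on Shen et al. (2021). Proposition 2 below shows that equal allocation needs order $k\log k$ samples under any stopping rule.

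Our model is also a stochastic contextual linear bandit with $kd$ features. Zanette et al. (2021), Li et al. (2022) and Brunskill et al. (2026) bound the cost of learning a policy for general feature maps. Their bounds are tight only up to logarithmic factors, so they do not settle the factor studied here. Barman et al. (2021) select good arms in many intervals at once. There the arms have fixed means, and all selections must be correct simultaneously.

The paper is organized as follows. In §2 we state the problem and the minimax theorems, and in §3 we collect estimation tools. The procedures are given in §4 and §5, and the lower bounds in §6. We conclude in §7. Proofs are in the e-companion, §EC.1–§EC.7.

## 2. Problem Formulation

There are $k\ge2$ alternatives. The covariate vector $X$ has distribution $P$ with compact support $\Theta\subset\mathbb R^d$. Any alternative may be simulated at any $x\in\Theta$. We use the heteroscedastic model of Shen et al. (2021) throughout.

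**Assumption 1.** A sample of alternative $i$ at $x$ is normal with mean $\mu_i(x)=x^\top\beta_i$ and variance $\sigma_i^2(x)\in(0,\infty)$. The simulation errors of distinct samples are independent. The coefficients $\beta=(\beta_1,\dots,\beta_k)$ and the variances are unknown.

### 2.1. Selection Criteria

A *procedure* chooses pairs $(i,x)$ to simulate, one at a time, using past samples and possibly external randomization. It stops after $N$ samples and returns a policy $\hat\imath:\Theta\to\{1,\dots,k\}$. The loss at $x$ is
$$\Delta(x)=\max_i\mu_i(x)-\mu_{\hat\imath(x)}(x).$$
With $X$ independent of the simulation, the average PCS, the worst-case PCS and the expected opportunity cost are
$$\mathrm{PCS_E}=\mathbb P\{\Delta(X)<\delta\},\qquad \mathrm{PCS_{min}}=\inf_{x\in\Theta}\mathbb P\{\Delta(x)<\delta\},\qquad \mathrm{EOC}=\mathbb E[\Delta(X)].$$

### 2.2. Minimax Sample Size

Let $\mathcal C_\sigma$ be the set of configurations in Assumption 1 with $\sigma_i(x)\le\sigma$ for all $i$ and $x$. No bound is placed on $\beta$. Define
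$$N^*_{\rm E}=\sup_P\ \inf_{\text{procedures}}\ \sup_{\mathcal C_\sigma}\ \mathbb E[N].$$
The infimum is over procedures, allowed to depend on $P$, that satisfy $\mathrm{PCS_E}\ge1-\alpha$ on all of $\mathcal C_\sigma$. Define $N^*_{\min}$ and $N^*_{\rm EOC}$ in the same way with the requirements $\mathrm{PCS_{min}}\ge1-\alpha$ and $\mathrm{EOC}\le\delta$. From here on, $\asymp$ and $O(\cdot)$ hide only universal constants.

**Theorem 1.** *For all $k\ge2$, $d\ge1$, $0<\alpha\le1/8$ and $0<\delta\le\sigma$,*
$$N^*_{\rm E}\asymp\frac{\sigma^2kd}{\delta^2}\Big(\min\{d,\log k\}+\log\frac1\alpha\Big),\qquad N^*_{\rm EOC}\asymp\frac{\sigma^2kd}{\delta^2}\min\{d,\log k\}.$$

**Theorem 2.** *If in addition $d\ge5$, then*
$$N^*_{\min}\asymp\frac{\sigma^2kd}{\delta^2}\Big(\min\{d+\log\log k,\ \log k\}+\log\frac1\alpha\Big).$$
*The upper bound holds for every $d\ge1$.*

The procedures attaining these bounds do not know $\sigma$. The lower bounds hold even if all variances are known to equal $\sigma^2$.

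## 3. Fixed Designs and Moment Bounds

### 3.1. Fixed Design

For the upper bounds we may assume that $\Theta$ spans $\mathbb R^d$, since passing to its span only lowers $d$. A design is a list $x_1,\dots,x_m\in\Theta$, with repetitions allowed, such that $\mathcal X=(x_1,\dots,x_m)^\top$ has rank $d$. Repeated points are sampled separately. Put
$$V(x)=x^\top(\mathcal X^\top\mathcal X)^{-1}x,\qquad v=\max_{x\in\Theta}V(x),\qquad \|b\|_\Theta=\max_{x\in\Theta}|x^\top b|.$$
The next lemma is a known consequence of the determinant exchange argument; see Bhaskara et al. (2023).

**Lemma 1.** *There is a design with $m=2d-1$ and $v\le1$.*

### 3.2. Estimation with Unknown Variances

Following Stein (1945), we set sample sizes from preliminary variance estimates. A *pilot of order $q$* for alternative $i$, where $q\ge1$ is an integer, takes $4q+1$ samples at each $x_j$ and records their sample variance $S_{ij}^2$.

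A *batch of precision $h$* then takes $N_j\ge hS_{ij}^2$ new samples at each $x_j$, where $N_j$ is determined by the pilot. It returns $\hat\beta=(\mathcal X^\top\mathcal X)^{-1}\mathcal X^\top\bar Y$, where $\bar Y$ is the vector of means of the new samples. Let $W_{ij}=\sigma_i^2(x_j)/S_{ij}^2$.

**Lemma 2.** *For a pilot of order $q$ and a batch of precision $h$:*

1. $\mathbb E[W_{ij}^q]\le2^q$;
2. $\mathbb E\big[\|\hat\beta-\beta_i\|_\Theta^{2q}\mid\text{pilot}\big]\le\big(v(m+q)/h\big)^q\,m^{-1}\sum_jW_{ij}^q$;
3. $\mathbb E|x^\top(\hat\beta-\beta_i)|^{2q}\le(2vq/h)^q$ *for every $x\in\Theta$.*

### 3.3. The Two-Stage Benchmark

The following is essentially Procedure TS$^+$ with a tuned first stage. We use it when $\log k$ is small.

**Proposition 1.** *Let $q=\lceil\log(k/\alpha)\rceil$ and $h=8evq/\delta^2$. For each alternative, take a pilot of order $q$ and a batch with $N_j=\lceil hS_{ij}^2\rceil$, and select by the largest fitted mean. Then $\mathrm{PCS_{min}}\ge1-\alpha$ and $\mathrm{EOC}\le\delta$. With the design of Lemma 1 and $\delta\le\sigma$, we have $\mathbb E[N]=O(\sigma^2\delta^{-2}kd\log(k/\alpha))$ on $\mathcal C_\sigma$.*

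No tuning of such procedures removes the factor $\log k$.

**Proposition 2.** *Suppose that the first covariate is identically 1 and all variances equal $\sigma^2$. Let a procedure satisfy $\mathrm{PCS_E}\ge1-\alpha$ for all $\beta$. Suppose that either (a) the expected number of samples of each alternative does not depend on $\beta$, or (b) all alternatives receive the same, possibly random, number of samples. Then*
$$\sup_\beta\mathbb E[N]\ge2\sigma^2\delta^{-2}k\big((1-\alpha)\log k-\log2\big).$$

Procedures TS and TS$^+$ satisfy (a) for every design and first-stage size, because the laws of their variance estimators do not depend on $\beta$.

## 4. A Procedure for the Average PCS

Among many alternatives, a few will be badly overestimated. These harm $\mathrm{PCS_E}$ only in proportion to the share of the population assigned to them. The shares sum to one, so we can afford to re-examine, or *audit*, each alternative with effort proportional to its share.

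The difficulty is that audits change the shares, and the same part of the population could trigger audits of many alternatives in turn. We prevent this with scores that never increase and that an audit leaves unchanged unless some estimate was inaccurate.

### 4.1. The Procedure and Statistical Validity

**Procedure SA (Share Auditing).**

**Setup:** Specify $\alpha\in(0,1)$, $\delta>0$ and a design. Let
$$\varepsilon=\delta/4,\qquad\varepsilon_r=2^{-r}\varepsilon,\qquad q=3+\lceil\log(1/\alpha)\rceil,\qquad h=2ev(m+q)/\varepsilon^2.$$

**Pilot Sampling:** Take a pilot of order $q$ for every alternative. Let $N_{ij}=\lceil hS_{ij}^2\rceil$, $T_i=\sum_jN_{ij}$ and $T=\sum_iT_i$. The *level-$r$ batch* of alternative $i$ takes $8^rN_{ij}$ new samples at each $x_j$ and returns $\hat\beta_{ir}$.

**Initial Sampling:** Take the level-0 batch of every alternative, and set $r_i=0$.

**Auditing:** Define the scores, the policy and the shares by
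$$U_i(x)=\min_{0\le s\le r_i}\{x^\top\hat\beta_{is}-3\varepsilon_s\},\qquad \hat\imath(x)=\arg\max_iU_i(x),\qquad w_i=P\{x:\hat\imath(x)=i\},$$
with ties going to the smallest index. While some $i$ has $w_i>8^{r_i}T_i/T$, choose the smallest such $i$, increase $r_i$ by one, take its level-$r_i$ batch, and recompute these quantities.

**Selection:** Return $\hat\imath$.

Since $w_i\le1$, there are at most $k\lceil\log_8T\rceil$ audits.

**Theorem 3.** *Under Assumption 1, Procedure SA satisfies $\mathrm{PCS_E}\ge1-\alpha$, $\mathrm{EOC}\le(1+\alpha)\delta$, and*
$$\mathbb E[N]\le km(4q+12)+11h\sum_{i=1}^k\sum_{j=1}^m\sigma_i^2(x_j).$$
*With the design of Lemma 1 and $\delta\le\sigma$, this is $O\big(\sigma^2\delta^{-2}kd(d+\log(1/\alpha))\big)$ on $\mathcal C_\sigma$.*

**Remark 1.** Neither $q$ nor $h$ depends on $k$. For every fixed $P$ with an intercept, the resulting order $k\delta^{-2}\log(1/\alpha)$ is optimal, because constant mean functions give a conventional R&S problem. We have not optimized the constants, and we make no claim that SA outperforms TS for small $k$.

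### 4.2. Handling an Unknown Covariate Distribution

The shares are integrals with respect to $P$. They may be replaced by counts over a small set of covariate values, at which nothing needs to be simulated.

**Theorem 4.** *Suppose that Procedure SA computes the shares from the empirical distribution of $n\ge k$ independent draws from $P$. Then $\mathrm{PCS_E}\ge1-\alpha$ under $P$, and the bound on $\mathbb E[N]$ in Theorem 3 still holds.*

## 5. A Procedure for the Worst-Case PCS

Under $\mathrm{PCS_{min}}$, covariate values of small probability cannot be neglected. We instead reduce every $x$ to a short list of candidates, apart from one small set of alternatives that are estimated very reliably. The random reference set below is the sampling device of Haussler and Welzl (1987) and Clarkson and Shor (1989). The promotion step deals with inaccurate estimates.

**Procedure SP (Screening and Promotion).**

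**Setup:** Let $k\ge3$ and use the design of Lemma 1. Put $\varepsilon=\delta/6$, $\lambda=\log k$, and
$$L=\lceil(d+2)\lambda\log(k+1)\rceil,\qquad q_1=\lceil\log(6L/\alpha)\rceil,\qquad q_2=\lceil\log(4k^2/\alpha)\rceil.$$
An *estimate of order $q$* of $\mu_i$ is the linear function fitted from a new pilot of order $q$ and a new batch with $N_j=\lceil2e(m+q)S_{ij}^2/\varepsilon^2\rceil$.

**Screening:** Compute an estimate $g_i$ of order $q_1$ for every $i$. Form a set $R$ by including each alternative independently with probability $1/\lambda$. For $i\in R$, compute an estimate $\tilde g_i$ of order $q_2$. With $\max\emptyset=-\infty$, let
$$C(x)=\Big\{i:g_i(x)>\max_{j\in R}\tilde g_j(x)+2\varepsilon\Big\}.$$

**Promotion:** Start with $F=\emptyset$. While some set of $2L$ alternatives is contained in $C(x)\setminus F$ for some $x\in\Theta$, add the lexicographically first such set to $F$.

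**Selection:** Compute a new estimate $f_i$ for every $i$, of order $q_2$ if $i\in F\cup R$ and of order $q_1$ otherwise. Return $\hat\imath(x)=\arg\max_{i\in C(x)\cup R}f_i(x)$.

**Theorem 5.** *Under Assumption 1, Procedure SP satisfies $\mathrm{PCS_{min}}\ge1-\alpha$. If $\delta\le\sigma$, then on $\mathcal C_\sigma$,*
$$\mathbb E[N]=O\big(\sigma^2\delta^{-2}kd\,(d+\log\log k+\log(1/\alpha))\big).$$

**Remark 2.** Promotion requires a search over $\Theta$. Theorem 5 bounds only the simulation effort.

## 6. Unfavorable Configurations

**Theorem 6.** *There is a universal $c>0$ with the following property. Let $k\ge2$, $d\ge1$, $\alpha\le1/8$ and $\delta>0$, and let all variances equal a known $\sigma^2$. For each statement below there is a finitely supported $P$, with first covariate 1, for which it holds.*

1. *If $\mathrm{PCS_E}\ge1-\alpha$ for all $\beta$, then $\sup_\beta\mathbb E[N]\ge c\sigma^2\delta^{-2}kd\log(1/\alpha)$.*
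2. *If $\mathrm{PCS_E}\ge1-\alpha$ for all $\beta$, then $\sup_\beta\mathbb E[N]\ge c\sigma^2\delta^{-2}kd\min\{d,\log k\}$.*
3. *If $d\ge5$ and $\mathrm{PCS_{min}}\ge1-\alpha$ for all $\beta$, then $\sup_\beta\mathbb E[N]\ge c\sigma^2\delta^{-2}kd\log\log k$.*

Part 1 is a standard testing bound. In part 2, each alternative carries hidden codewords that determine where it is the best, and a valid procedure must nearly decode a constant fraction of them. The following lemma shows that adaptive choice of design points cannot make this cheap. Its proof is the Gaussian mixture bound of online regression (Kakade and Ng 2004).

**Lemma 3.** *Fix a procedure and all coefficients except a subvector $\theta\in\mathbb R^s$. Suppose that each sample has variance $\sigma^2$, and that its mean is a term free of $\theta$ plus $\theta^\top z$, where $z$ is determined by the chosen pair $(i,x)$ and $\|z\|\le1$. For any $a,n>0$ there is a probability law $Q$ for the run of the procedure such that*
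$$\mathbb P_\theta(E)\le e^{a\sqrt n/\sigma}\,Q(E)$$
*for every $\|\theta\|\le a$ and every event $E$ on which the procedure stops having taken at most $n$ samples with $z\ne0$.*

In part 3, alternatives are points of a planar grid and covariates are lines. We use the grid of Elekes (2002) and the quadratic lifting of point–line incidences to five dimensions (Erickson 1996; see also Chan and Har-Peled 2021).

## 7. Conclusions

Learning a selection policy with an average-PCS guarantee costs a number of samples linear in $k$ in every fixed dimension, even if every alternative is the best somewhere. The factor $\log k$ of two-stage sampling is replaced by $\min\{d,\log k\}$, which is best possible. For the worst-case PCS and $d\ge5$, it is replaced by $\min\{d+\log\log k,\log k\}$.

We have not determined the order for the worst-case PCS when $d\le4$. Our dependence on $d$ is optimal in the worst case over covariate distributions, and particular distributions may admit a better one.

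# E-Companion: Technical Proofs

## EC.1. Proofs of Lemmas 1 and 2 and Proposition 1

*Proof of Lemma 1.* Choose $x_1,\dots,x_m\in\Theta$ to maximize $\det M$, where $M=\mathcal X^\top\mathcal X$. The maximum exists and is positive. Replacing $x_j$ by $x\in\Theta$ multiplies the determinant by
$$(1+V(x))(1-V(x_j))+(x^\top M^{-1}x_j)^2,$$
so this factor is at most 1. Sum over $j$, using $\sum_jV(x_j)=d$ and $\sum_j(x^\top M^{-1}x_j)^2=V(x)$. This gives $(1+V(x))(m-d)+V(x)\le m$, that is, $V(x)\le d/(m-d+1)=1$. ∎

*Proof of Lemma 2.* With $\nu=4q$, the variable $\nu/W_{ij}$ is chi-square with $\nu$ degrees of freedom. Hence $\mathbb E[W_{ij}^q]=\prod_{l=1}^q\nu/(\nu-2l)\le2^q$.

Given the pilot, $\bar Y_j-\mu_i(x_j)=\sigma_i(x_j)N_j^{-1/2}\zeta_j$ with $\zeta\sim\mathcal N(0,I_m)$, and $\sigma_i^2(x_j)/N_j\le W_{ij}/h$. Let $a=\mathcal X(\mathcal X^\top\mathcal X)^{-1}x$. Then
$$x^\top(\hat\beta-\beta_i)=a^\top(\bar Y-\mathcal X\beta_i),\qquad\|a\|^2=V(x)\le v.$$
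The Cauchy–Schwarz and Jensen inequalities give
$$\|\hat\beta-\beta_i\|_\Theta^{2q}\le\Big(\frac vh\sum_jW_{ij}\zeta_j^2\Big)^q\le\Big(\frac vh\Big)^q\|\zeta\|^{2q-2}\sum_jW_{ij}^q\zeta_j^2.$$
By symmetry and the inequality of arithmetic and geometric means,
$$\mathbb E\big[\|\zeta\|^{2q-2}\zeta_j^2\big]=\frac1m\prod_{l=0}^{q-1}(m+2l)\le\frac{(m+q)^q}m.$$
This proves part 2.

For part 3, the error at $x$ is conditionally normal with mean zero and variance at most $h^{-1}\sum_ja_j^2W_{ij}$. By Minkowski's inequality and part 1, the $q$th moment of this variance is at most $(2v/h)^q$. The $2q$th moment of a standard normal variable is $(2q-1)!!\le q^q$. ∎

*Proof of Proposition 1.* We have $\Delta(x)\le2\max_i|x^\top(\hat\beta_i-\beta_i)|$. By Lemma 2,
$$\mathbb E[\Delta(x)^{2q}]\le k(8vq/h)^q=ke^{-q}\delta^{2q}\le\alpha\delta^{2q}.$$
The Markov and Jensen inequalities give the two guarantees. Finally, $\mathbb E[N]\le km(4q+2+h\sigma^2)$. ∎

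## EC.2. Proof of Theorem 3

We may suppose that, once the pilots are taken, the batches of all levels are generated in advance and revealed on request. For all $i$ and $r\ge0$, define
$$\eta_{ir}=\|\hat\beta_{ir}-\beta_i\|_\Theta,\qquad Z_{ir}=(\eta_{ir}/\varepsilon_r)^{2q}.$$
Below, $r_i$, $U_i$ and $w_i$ denote final values unless stated otherwise.

**Step 1: a weighted moment bound.** The level-$r$ batch has precision $8^rh$. Lemma 2 therefore gives
$$\mathbb E[Z_{ir}\mid\text{pilots}]\le(2e)^{-q}\,2^{-rq}\,m^{-1}\sum_jW_{ij}^q.$$
Let $G$ be any of $1$, $T_i$ and $T_i/T$. With all other sample variances fixed, $G$ is nondecreasing in $S_{ij}^2$, while $W_{ij}^q$ is decreasing in it. The sample variances are independent, so Chebyshev's association inequality gives
$$\mathbb E[GW_{ij}^q]\le\mathbb E[G]\,\mathbb E[W_{ij}^q]\le2^q\,\mathbb E[G].$$
Since $q\ge4$, we have $\sum_r8^r2^{-rq}\le2$. Hence
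$$\sum_{r\ge0}8^r\,\mathbb E[GZ_{ir}]\le2e^{-q}\,\mathbb E[G].\tag{1}$$

**Step 2: validity.** Fix $x$. Let $i^*$ be the best alternative at $x$ with the smallest index, and let $I=\hat\imath(x)$. Since $U_{i^*}(x)\le U_I(x)$,
$$\Delta(x)\le[\mu_{i^*}(x)-U_{i^*}(x)]+[U_I(x)-\mu_I(x)]\le\sup_{s\ge0}(\eta_{i^*s}+3\varepsilon_s)+\eta_{Ir_I}-3\varepsilon_{r_I}.$$
Put $D(x)=\sum_{s\ge0}Z_{i^*s}+Z_{Ir_I}$. If $D(x)<1$, then $\Delta(x)\le4\varepsilon-2\varepsilon_{r_I}<\delta$. In all cases $\eta_{is}\le\varepsilon_s(1+Z_{is})$, so $\Delta(x)\le\delta+\varepsilon D(x)$.

The index $i^*$ does not depend on the samples, and $w_i\le8^{r_i}T_i/T$ at termination. Applying (1) with $G=1$ and with $G=T_i/T$,
$$\mathbb E[D(X)]\le2e^{-q}+\sum_i\mathbb E[w_iZ_{ir_i}]\le2e^{-q}+\sum_i\sum_r8^r\,\mathbb E\Big[\frac{T_i}TZ_{ir}\Big]\le4e^{-q}.$$
Therefore
$$1-\mathrm{PCS_E}\le4e^{-q}\le\alpha,\tag{2}$$
and $\mathrm{EOC}\le(1+\alpha)\delta$.

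**Step 3: sample size.** If $s\ge1$ and $Z_{i,s-1},Z_{is}\le1$, then for all $x\in\Theta$,
$$x^\top\hat\beta_{is}-3\varepsilon_s\ge\mu_i(x)-4\varepsilon_s=\mu_i(x)-2\varepsilon_{s-1}\ge x^\top\hat\beta_{i,s-1}-3\varepsilon_{s-1}.\tag{3}$$
In this case the level-$s$ batch does not change the score of $i$.

The audit that raises the level of $i$ to $r$ costs $8^rT_i$. Call it *regular* if $Z_{is}\le1$ for all $s\ge r-1$. By (3), the score of $i$ just before a regular audit is already its final score. All other scores can only decrease, and the tie-breaking rule is fixed. The set of covariates assigned to $i$ can therefore only grow from that moment on. The condition that triggered the audit then implies $w_i>8^{r-1}T_i/T$ for the final share.

Apply this to the last regular audit of $i$, say at level $r$. All regular audits of $i$ together cost at most
$$\sum_{s\le r}8^sT_i\le\tfrac{64}7\,8^{r-1}T_i\le\tfrac{64}7\,w_iT.$$
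The final shares sum to one, so all regular audits cost at most $\frac{64}7T$.

If the audit at level $r$ is not regular, then $\sum_{s\ge r-1}Z_{is}>1$. The total cost of such audits is at most
$$\sum_i\sum_{r\ge1}8^rT_i\sum_{s\ge r-1}Z_{is}\le\frac{64}7\sum_i\sum_{s\ge0}8^sT_iZ_{is}.$$
By (1) with $G=T_i$, its expectation is at most $\frac{128}7e^{-q}\,\mathbb E[T]$.

The level-0 batches cost $T$, and $1+\frac{64}7+\frac{128}7e^{-4}<11$. The pilots cost $km(4q+1)$. The bound follows from $\mathbb E[T]\le km+h\sum_{i,j}\sigma_i^2(x_j)$. ∎

## EC.3. Proof of Theorem 4

Let $P_n$ be the empirical distribution and let $\hat B=\{x\in\Theta:\Delta(x)\ge\delta\}$. The proof in §EC.2 applies to any distribution on $\Theta$. Conditioning on the draws, we obtain the bound on $\mathbb E[N]$ and, from (2), the bound $\mathbb E[P_n(\hat B)]\le4e^{-q}$.

Let $\mathcal G$ be generated by the pilots and the batches of all levels. It is independent of the draws. Let $\tau_i$ be the largest $s$ with $Z_{is}>1$, or $-1$ if there is none. It is finite almost surely by (1).

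By (3), the final score of $i$ depends on $r_i$ only through $\min\{r_i,\tau_i+1\}$. Hence $\hat B$ belongs to a $\mathcal G$-measurable list of at most $M=\prod_i(\tau_i+2)$ sets. We have
$$\log(\tau_i+2)\le\tau_i+1\le\sum_s8^sZ_{is},$$
so (1) gives $\mathbb E[\log M]\le2ke^{-q}$.

Put $\kappa=1-e^{-1}$. Each set $B$ in the list satisfies
$$\mathbb E\big[e^{-nP_n(B)}\mid\mathcal G\big]=(1-\kappa P(B))^n\le e^{-n\kappa P(B)}.$$
Summing over the list gives $\mathbb E[\exp\{n\kappa P(\hat B)-nP_n(\hat B)\}\mid\mathcal G]\le M$. By Jensen's inequality,
$$\kappa\,\mathbb E[P(\hat B)]\le\mathbb E[P_n(\hat B)]+\mathbb E[\log M]/n\le6e^{-q}.$$
Thus $1-\mathrm{PCS_E}\le10e^{-q}\le\alpha$. ∎

## EC.4. Proof of Theorem 5

Call an estimate *accurate* if its error is less than $\varepsilon$ on all of $\Theta$. By Lemma 2, given the past, an estimate of order $q$ is inaccurate with probability at most $e^{-q}$. On $\mathcal C_\sigma$ with $\delta\le\sigma$, its conditional expected cost is $O(\sigma^2\delta^{-2}d(d+q))$.

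**Validity.** Fix $x$ and a best alternative $i^*$ at $x$. Suppose that $g_{i^*}$, all $\tilde g_j$ with $j\in R$, and all $f_i$ with $i\in C(x)\cup R$ are accurate. If $i^*\notin C(x)$, then $R\ne\emptyset$ and
$$\mu_{i^*}(x)<g_{i^*}(x)+\varepsilon\le\max_{j\in R}\tilde g_j(x)+3\varepsilon<\max_{j\in R}\mu_j(x)+4\varepsilon.$$
In either case $C(x)\cup R$ contains an alternative within $4\varepsilon$ of the best. Hence $\Delta(x)<6\varepsilon=\delta$.

The sets $C(x)$, $F$ and $R$ are determined before the $f_i$ are computed, and $|C(x)\setminus F|<2L$. The supposition therefore fails with probability at most $(1+2L)e^{-q_1}+2ke^{-q_2}\le\alpha$.

**Sample size.** Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. By the Sauer–Shelah lemma, there are at most $(k+1)^{d+1}$ sets of the form $\{i:x^\top\beta_i>t\}$. A given set with more than $L$ elements is disjoint from $R$ with probability at most $e^{-L/\lambda}\le(k+1)^{-d-2}$.

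Let $E$ be the event that $R$ meets every such set with more than $L$ elements and that all $\tilde g_j$ are accurate. Then $\mathbb P(E^c)\le2/k$.

On $E$, every $i\in C(x)$ with accurate $g_i$ satisfies $\mu_i(x)>\max_{j\in R}\mu_j(x)$. The alternatives satisfying this inequality form a set of the above type that is disjoint from $R$. So for every $x$, the set $C(x)$ has at most $L$ members with accurate $g_i$.

Consequently, on $E$, at least half of each promoted set consists of alternatives with inaccurate $g_i$. The promoted sets are disjoint, so
$$\mathbb E|F|\le2ke^{-q_1}+k\,\mathbb P(E^c)\le k/\lambda+2.$$
Since $\mathbb E|R|=k/\lambda\ge2$, we get $\mathbb E|F\cup R|\le3k/\lambda$. It follows that
$$\mathbb E[N]=O\Big(\sigma^2\delta^{-2}d\,\big[k(d+q_1)+(k/\lambda)(d+q_2)\big]\Big).$$
Finally, $q_1=O(d+\log\log k+\log(1/\alpha))$ and $q_2/\lambda=O(1+\log(1/\alpha))$. ∎

## EC.5. Proofs of Proposition 2 and Lemma 3

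In all lower bounds we may assume that $\sup_\beta\mathbb E[N]<\infty$. Let $(i_t,x_t)$ be the $t$th pair simulated, and let $\mathrm{kl}$ denote binary relative entropy. Consider two configurations $\beta,\beta'$ with mean functions $\mu,\mu'$ and common variance $\sigma^2$. For any event $E$ determined by the run and by independent randomness,
$$\frac1{2\sigma^2}\,\mathbb E_\beta\sum_{t=1}^N\big(\mu_{i_t}(x_t)-\mu'_{i_t}(x_t)\big)^2\ge\mathrm{kl}\big(\mathbb P_\beta(E),\mathbb P_{\beta'}(E)\big).\tag{4}$$
This is the standard consequence of the chain rule and data processing; see Kaufmann et al. (2016, Lemma 1). We also use
$$\mathrm{kl}(p,p')\ge p\log(1/p')-\log2,\qquad(1-p)+p'\ge\tfrac12e^{-\mathrm{kl}(p,p')}.\tag{5}$$
The first holds because binary entropy is at most $\log2$. The second is the Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2).

*Proof of Proposition 2.* Let $p_i=\mathbb P\{\hat\imath(X)=i\}$ under $\beta=0$, and let $n_i$ be the number of samples of alternative $i$. Let $\mathbb E_i$ refer to the configuration with $\mu_i\equiv\delta$ and all other means zero. There, $i$ is the only correct selection. By (4) and (5),
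$$\mathbb E_i[n_i]\ge2\sigma^2\delta^{-2}\big((1-\alpha)\log(1/p_i)-\log2\big).$$
Since $\sum_ip_i=1$, we have $\sum_i\log(1/p_i)\ge k\log k$. Under (a), $\sum_i\mathbb E_i[n_i]$ equals $\mathbb E[N]$ at every $\beta$. Under (b), it equals $k^{-1}\sum_i\mathbb E_i[N]$. ∎

*Proof of Lemma 3.* On runs that stop, the likelihood ratio of $\theta$ to $0$ is
$$\Lambda(\theta)=\exp\big(\theta^\top u-\tfrac12\theta^\top A\theta\big),\qquad A=\sigma^{-2}\sum_tz_tz_t^\top,$$
where $u$ is a function of the run. On $E$ we have $\operatorname{tr}A\le n/\sigma^2$.

Let $\gamma=\mathcal N(0,\tau^2I_s)$ with $\tau^2=a\sigma/\sqrt n$, and let $Q=\int\mathbb P_\xi\,\gamma(d\xi)$. Shifting the variable of integration and applying Jensen's inequality,
$$\int\Lambda\,d\gamma=\int\Lambda(\theta+\xi)\exp\Big(-\frac{\theta^\top\xi}{\tau^2}-\frac{\|\theta\|^2}{2\tau^2}\Big)\gamma(d\xi)\ge\Lambda(\theta)\exp\Big(-\frac{\tau^2\operatorname{tr}A}2-\frac{\|\theta\|^2}{2\tau^2}\Big).$$
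On $E$, the right side is at least $\Lambda(\theta)e^{-a\sqrt n/\sigma}$. Integrate over $E$ with respect to $\mathbb P_0$. ∎

## EC.6. Proof of Theorem 6

In each part we place a prior on $\beta$ and bound $\bar N$, the prior mean of $\mathbb E_\beta[N]$. Write $\mathbf e_j$ for the coordinate vectors.

### EC.6.1. Part 1

Let $P$ be uniform on the $d$ points $\mathbf e_1,\mathbf e_1+\mathbf e_2,\dots,\mathbf e_1+\mathbf e_d$. They form a basis, so the means at these points can be prescribed freely.

Draw $J_1,\dots,J_d$ independently, each equal to 1 with probability $1/2$ and otherwise uniform on $\{2,\dots,k\}$. At point $j$, alternative 1 has mean $\delta$, alternative $J_j$ has mean $2\delta$ if $J_j\ne1$, and the others have mean 0. The only correct selection at point $j$ is $J_j$. Let $n_{ij}$ count the samples of alternative $i$ at point $j$.

Fix $j$, $i\ge2$ and all labels other than $J_j$. Compare the configurations $J_j=1$ and $J_j=i$, using the event that alternative 1 is selected at point $j$. By (4) and (5), their error probabilities at point $j$ sum to at least
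$$\tfrac12\exp\big(-2\delta^2\sigma^{-2}\,\mathbb E_{J_j=1}[n_{ij}]\big).$$
Now average over $j$, $i$ and the other labels. The average sum of errors is at most $2\alpha$. The average of $\mathbb E_{J_j=1}[n_{ij}]$ is at most $2\bar N/((k-1)d)$. Jensen's inequality yields
$$\bar N\ge\frac{\sigma^2(k-1)d}{4\delta^2}\log\frac1{4\alpha}.$$
For $\alpha\le1/8$ we have $\log(1/(4\alpha))\ge\frac13\log(1/\alpha)$. ∎

### EC.6.2. Part 2

Let $K=\min\{k,\lfloor e^{(d-2)/16}\rfloor\}$. If $K<10^4$, then $\min\{d,\log k\}<150$ and part 1 suffices. Assume $K\ge10^4$, so that $\log K\ge\min\{d,\log k\}/32$. Put
$$s=\lceil16\log K\rceil\le d-2,\qquad B=\lfloor(d-2)/s\rfloor,\qquad G=\lfloor k/K\rfloor.$$
Then $B\ge d/(68\log K)$ and $GK\ge k/2$.

**Construction.** There are unit vectors $c_1,\dots,c_K\in\mathbb R^s$ with $c_l^\top c_{l'}\le1/2$ for $l\ne l'$. Indeed, by Hoeffding's inequality, independent uniform points of $\{\pm s^{-1/2}\}^s$ fail this with probability at most $\binom K2e^{-s/8}<1$.

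Write covariate vectors as $(1,t,z_1,\dots,z_B)$ with $z_b\in\mathbb R^s$, padded with zeros to length $d$. Let $x(g,b,l)$ have $t=g$, $z_b=c_l$ and all other blocks zero. Let $P$ be uniform on these $GBK$ points, where $1\le g\le G$, $1\le b\le B$ and $1\le l\le K$.

Form $G$ groups of $K$ alternatives, and set $\beta_i=0$ for those left over. Give each grouped alternative $i$ independent uniform labels $J_{i1},\dots,J_{iB}\in\{1,\dots,K\}$. If $i$ is in group $g$, set
$$\mu_i(1,t,z_1,\dots,z_B)=4\delta(2gt-g^2)+2\delta\sum_bc_{J_{ib}}^\top z_b.$$
Since $2gt-g^2=t^2-(t-g)^2$, the means at $x(g,b,l)$ are as follows:

- An alternative in group $g$ with $J_{ib}=l$ has mean $4\delta g^2+2\delta$.
- Any other alternative in group $g$ has mean at most $4\delta g^2+\delta$.
- Every alternative outside group $g$ has mean at most $4\delta g^2-2\delta$.

Hence, if exactly one alternative in group $g$ has $J_{ib}=l$, it is the only correct selection at $x(g,b,l)$. This has prior probability $(1-1/K)^{K-1}\ge1/e$.

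**From selection to decoding.** For $i$ in group $g$, let $\mathcal L_{ib}=\{l:\hat\imath(x(g,b,l))=i\}$. Each point with a unique matching label and a correct selection gives a distinct pair $(i,b)$ with $J_{ib}\in\mathcal L_{ib}$. There are $GBK$ points and $GBK$ pairs. Writing $\operatorname{avg}$ for the average over pairs,
$$\operatorname{avg}\ \mathbb P\{J_{ib}\in\mathcal L_{ib}\}\ge1/e-1/8>0.24.\tag{6}$$
For fixed $g$ and $b$, the sets $\mathcal L_{ib}$ are disjoint subsets of $\{1,\dots,K\}$. Therefore
$$\operatorname{avg}\ \mathbb P\{|\mathcal L_{ib}|>\sqrt K\}\le K^{-1/2}\le0.01.\tag{7}$$

**The cost of decoding.** Let $n_{ib}$ count the samples of alternative $i$ at points with $z_b\ne0$. Put
$$n=\Big(\frac{\sigma\log K}{8\delta}\Big)^2,\qquad E=\{n_{ib}\le n,\ |\mathcal L_{ib}|\le\sqrt K\}.$$
Condition on all labels except $J_{ib}$. Apply Lemma 3 to the coefficients of alternative $i$ on block $b$, with $a=2\delta$. Then $e^{a\sqrt n/\sigma}=K^{1/4}$, and $Q$ does not depend on $J_{ib}$. Hence
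$$\mathbb P\{J_{ib}\in\mathcal L_{ib},\,E\}\le\frac1K\sum_{l=1}^KK^{1/4}\,Q\{l\in\mathcal L_{ib},\,E\}\le K^{-1/4}\le0.1.\tag{8}$$
The same bound holds after averaging over the other labels. Together, (6)–(8) give $\operatorname{avg}\mathbb P\{n_{ib}>n\}\ge0.13$. Since $\sum_{i,b}n_{ib}\le N$,
$$\bar N\ge0.13\,GKB\,n\ge c'\sigma^2\delta^{-2}kd\log K$$
for a universal $c'>0$. ∎

### EC.6.3. Part 3

By part 1 we may assume that $k$ exceeds a large universal constant. Put
$$\ell=\lfloor\tfrac12\log_2k\rfloor,\qquad D=2^\ell,\qquad H=\lfloor k/\ell\rfloor,\qquad k'=\ell H.$$
Then $H\ge2\ell D$ and $k'\ge k/2$.

**Construction.** Identify $k'$ alternatives with the points $(u,w)\in\{1,\dots,\ell\}\times\{1,\dots,H\}$, and set $\beta_i=0$ for the rest. Consider the lines $w=au+b$ with integers $1\le a\le D$ and $0\le b\le H-\ell D$. There are at least $DH/2$ of them. Each contains $\ell$ grid points, each grid point lies on at most $D$ of them, and two lines share at most one point.

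Let $z_0=0$ and $z_j=\mathbf e_j$ in $\mathbb R^{d-5}$. Let $P$ be uniform on the points
$$x(a,b,j)=(1,a,b,a^2,ab,z_j),\qquad 0\le j\le d-5.$$
Draw independent fair bits $y=(y_{ij})$. For $i=(u,w)$, set
$$\mu_i(x(a,b,j))=\delta\big\{b^2-(w-au-b)^2+y_{ij}\big\}.$$
This is linear in the covariates, because $b^2$ cancels and any function of $j$ is affine in $z_j$.

Suppose that $i$ is the only point on line $(a,b)$ with $y_{ij}=1$. At $x(a,b,j)$, its mean is $\delta(b^2+1)$ and all other means are at most $\delta b^2$. So $i$ is the only correct selection there.

**Many alternatives are rarely selected.** Fix $j$. Given $y$, call a line *clear* if $y_{ij}=0$ for all its points $i$. Call $i$ *neglected* if it lies on a clear line $(a,b)$ with
$$\mathbb P_y\{\hat\imath(x(a,b,j))=i\}\le2/\ell.$$
At least half the points of every clear line are neglected.

Let $M_i$ be the number of clear lines through $i$. Under the prior,
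$$\sum_i\mathbb E[M_i]\ge\ell\cdot\frac{DH}2\cdot2^{-\ell}=\frac{k'}2,\qquad\mathbb E[M_i^2]\le D2^{-\ell}+D^22^{1-2\ell}=3.$$
Thus $\sum_i\mathbb E[M_i\mathbf 1\{i\text{ neglected}\}]\ge k'/4$. By the Cauchy–Schwarz inequality,
$$\sum_i\mathbb P\{i\text{ neglected}\}\ge\frac{(k'/4)^2}{3k'}=\frac{k'}{48}.\tag{9}$$

**Changing one bit.** Let $n_{ij}$ count the samples of alternative $i$ at points $x(\cdot,\cdot,j)$. Suppose that $i$ is neglected under $y$, and obtain $y'$ by flipping $y_{ij}$ from 0 to 1. Under $y'$, alternative $i$ must be selected with probability at least $7/8$ at the covariate value that witnesses its neglect. The two configurations differ only in the samples counted by $n_{ij}$, whose means differ by $\delta$. By (4) and (5),
$$\mathbb E_{y'}[n_{ij}]\ge2\sigma^2\delta^{-2}\big(\tfrac78\log(\ell/2)-\log2\big).$$
Flipping a fixed bit preserves the prior. Summing over $i$ with (9), and then over the $d-4$ values of $j$, gives
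$$\bar N\ge(d-4)\,\frac{k'}{48}\cdot\frac{2\sigma^2}{\delta^2}\Big(\frac78\log\frac\ell2-\log2\Big).$$
The claim follows because $d-4\ge d/5$ and $\log\ell\asymp\log\log k$. ∎

## EC.7. Proofs of Theorems 1 and 2

The upper bound on $N^*_{\rm E}$ is the better of Proposition 1 and Theorem 3. The lower bound is the larger of parts 1 and 2 of Theorem 6.

For $N^*_{\rm EOC}$, the upper bound follows from the same two procedures with parameters $\delta/2$ and $\alpha=1/8$. Conversely, $\mathrm{EOC}\le\delta$ implies $\mathbb P\{\Delta(X)\ge8\delta\}\le1/8$ by Markov's inequality. Part 2 of Theorem 6 then applies with $8\delta$ in place of $\delta$.

The upper bound on $N^*_{\min}$ is the better of Proposition 1 and Theorem 5, with Proposition 1 covering $k=2$. For the lower bound, combine $N^*_{\min}\ge N^*_{\rm E}$ with part 3 of Theorem 6 and the inequality
$$\min\{d+\log\log k,\ \log k\}\le\min\{d,\log k\}+\max\{\log\log k,\,0\}.\qquad∎$$
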